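# Bernstein Copula Calibration of Multiple Tests with Arbitrary Symmetric Test Statistics: High-Dimensional Rates and a Compactness Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple test can be calibrated by simulating its p-values under a Bernstein estimate of the copula of the data. Neumann et al. (2016) justified this for a fixed number of hypotheses, under an assumption that ties the copula of the test statistics to that of the data. We analyze the method uniformly over all families of $m$ tests in which the $j$-th null p-value is a known symmetric function of the $n$ probability-transformed observations in coordinate $j$. The statistics need no smoothness, moments or limit distribution.

Suppose that the copula has bounded trivariate densities and Lipschitz bivariate densities, and satisfies a minorization condition. Then a slightly shrunken Bernstein copula estimates all joint acceptance probabilities, and controls the family-wise error rate (FWER), with error $O(n^{-1/3}\log^{4/3}(mn)\log^2 n)$. The estimation rate is minimax up to the logarithmic factors. Suppose instead that $m$ is fixed and that each coordinate has maximal correlation less than one with the rest. Then the ordinary Bernstein copula of slowly growing degree is consistent uniformly over all such tests if and only if the bivariate conditional expectation operators are compact. The main tool is a comparison inequality for arbitrary symmetric tests whose dependence on $m$ is polylogarithmic.

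**Keywords:** Bootstrap, comparison inequality, family-wise error rate, high-dimensional inference, Markov operator, minimax rate, tail dependence

## 1 Introduction

The local significance levels that exhaust a given FWER are determined by the copula of the test statistics; see [6] and [18]. The data, however, provide a sample from a different copula, namely that of a single observation. In [13] it was proposed to estimate the latter by a Bernstein copula [16], to draw samples of size $n$ from the estimate, and to recompute the test statistics from them. The guarantee in [13, Theorem 3.5] concerns a fixed dimension $m$. It assumes that the copula of the statistics equals $h\circ C$, where $C$ is the copula of the data. Setting all arguments but one equal to one shows that $h$ must be the identity. Hence, the validity of the algorithm for general test statistics remained open.

There is reason for doubt, because an estimation error in $C$ enters each of the $n$ resampled observations. General resampling theory deals with this by restricting the statistics. The high-dimensional bootstrap of [3] and [4] allows exponentially many hypotheses, but concerns sums and statistics that can be approximated by sums. The ordinary bootstrap fails for sample maxima [2]. Subsampling [14] requires a limit distribution. So does its rank-transformed version [8], which, like [13], combines known null margins with an estimated copula. The theory of resampling from the empirical beta copula in [11] concerns the empirical copula process. Permutation methods [21], [15] allow arbitrary statistics, but need an invariance of the joint null distribution, which marginal hypotheses do not provide.

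We show that, under conditions on the copula alone, Bernstein resampling is valid simultaneously for all statistics that are symmetric in the observations of one coordinate and have a known null representation. There are three main results.

1. For non-degenerate copulae with bounded bivariate and trivariate densities, the probability that $m$ symmetric tests all accept is determined by the bivariate margins up to $O(n^{-1/2}\log^{3/2}(mn))$. Changing the margins by $\Delta$ in operator norm adds an error $O(\Delta\log(mn))$ (Theorem 2.2).
2. If the bivariate densities are also Lipschitz, a shrunken Bernstein copula is consistent, uniformly over all these tests, whenever $\log m=o(n^{1/4}/\log^{3/2}n)$. Its rate is minimax up to a power of $\log(mn)$ (Theorems 3.2 and 3.3).
3. For a fixed non-degenerate copula and slowly growing degree, uniform consistency is equivalent to compactness of the bivariate conditional expectation operators (Theorem 3.4).

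The two notions of non-degeneracy used here are given in Definition 2.1.

The first result has three precursors. Its form parallels the comparison inequality of Fang and Koike [7, Theorem 1.1] for Gaussian vectors and rectangles, and we borrow from that literature the use of non-degeneracy for smoothing along an interpolation. The principle that functions of low influence only detect pairwise dependence is due to Mossel [12], whose bounds are for finite spaces and deteriorate with the smallest atom. Finally, the joint law of two unlabeled marginal samples is the subject of the broken sample problem [1], [10], in which a known bivariate law is tested against independence.

Section 2 proves the comparison inequality, and Section 3 applies it to Bernstein copulae. Section 4 derives FWER control, level exhaustion and a power guarantee. In Section 5 we return to the stress-testing example of [13], and Section 6 contains a discussion. Auxiliary lemmas are collected in Section 7.

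## 2 Comparison of copulae by symmetric tests

Throughout, $m,n\ge2$ and $L=\log(mn)$. We identify a copula with its probability measure on $[0,1]^m$, and write $\Pi$ for the independence copula. Norms and inner products of functions on $[0,1]$ refer to Lebesgue measure $\lambda$. The symbol $\lesssim$ denotes an inequality up to a constant factor, which is absolute unless stated otherwise.

Let $\mathcal S_n$ be the set of measurable functions $f:[0,1]^n\to[0,1]$ that are invariant under permutations of their arguments. We regard $f$ as the acceptance function of a possibly randomized test. Let $U_{\cdot1},\dots,U_{\cdot m}$ be the columns of an array with $n$ independent rows of law $C$. Put

$$\Lambda_C(\mathbf f)=\mathbb E\prod_{j=1}^m f_j(U_{\cdot j}),\qquad d_n(C,D)=\sup_{\mathbf f\in\mathcal S_n^m}|\Lambda_C(\mathbf f)-\Lambda_D(\mathbf f)|.$$

For $j\ne k$, the conditional expectation operator $T^C_{jk}$ is the contraction of $L^2(\lambda)$ defined by $\langle\phi,T^C_{jk}\psi\rangle=\int\phi(u_j)\psi(u_k)\,dC$. In terms of the operator norm, let

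$$\Delta(C,D)=\max_{j\ne k}\|T^C_{jk}-T^D_{jk}\|.$$

**Definition 2.1.** Let $\mathbf U\sim C$, and let $\mathbf U_{-j}$ denote the coordinates other than $j$.

(a) $C$ is *$\varepsilon$-noisy* if for each $j$ there is a probability measure $\nu_j$ on $[0,1]^{m-1}$ with $C\ge\varepsilon\,\lambda\otimes\nu_j$, where $\lambda$ acts on coordinate $j$. That is, with probability $\varepsilon$ the $j$-th coordinate is uniform noise, independent of the others.

(b) The *gap* $\gamma(C)$ is the largest $\gamma$ such that $\mathbb E[\phi(U_j)\mid\mathbf U_{-j}]$ has $L^2$-norm at most $(1-\gamma)\|\phi\|_2$ for all $j$ and all centered $\phi$. Thus $1-\gamma(C)$ is the largest maximal correlation between a coordinate and the rest.

(c) Let $w:[0,1]\to[1,\infty)$ be bounded and measurable. $C$ is *$w$-dominated* if its bivariate margins have densities at most $\min\{w(u),w(v)\}$ and its trivariate margins have densities at most $w(u)w(v)w(z)$.

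**Theorem 2.2 (Comparison inequality).** *Write $\Delta=\Delta(C,D)$.*

*a) Let $C$ be $\varepsilon$-noisy and $D$ be $\eta$-noisy, where $0<\eta\le\varepsilon\le1$, and let both be $w$-dominated. With $W=\|w\|_2+\|w\|_\infty\sqrt{L/(\eta n)}$,*

$$d_n(C,D)\lesssim\frac1\varepsilon\left(L\,\Delta\log\frac e\eta+\frac{W^3L^{3/2}}{\sqrt{\eta n}}\right).$$

*b) Let $C$ and $D$ have gap at least $\gamma>0$, and let the bivariate margins of $D$ have densities at most $M$. For every $\theta\in(0,1]$,*

$$d_n(C,D)\lesssim m^3\left(\frac\theta\gamma+\frac\Delta\theta+\frac{M}{\sqrt{\theta^3n}}\right).$$

*Proof.* Fix $\mathbf f$, and let $C_s=sC+(1-s)D$ and $\Lambda(s)=\Lambda_{C_s}(\mathbf f)$. In Steps 1 to 3 we fix $s$ and assume only that $C_s$ is $\varepsilon_s$-noisy.

*Step 1: Expansion.* Let $Y_1,\dots,Y_m$ be the columns of an array with $n-1$ independent rows of law $C_s$. Put $a_j=\int_0^1f_j(u,Y_j)\,du$ and $e_j(u)=f_j(u,Y_j)-a_j$. The function $\Lambda$ is a polynomial, and by symmetry

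$$\Lambda'(s)=n\,\mathbb E\int\prod_{j=1}^m\{a_j+e_j(u_j)\}\,d(C-D)(\mathbf u).$$

Multiply out the product. Terms with at most one factor $e_j$ integrate to zero, because $C$ and $D$ have the same univariate margins. Group the terms with at least three such factors by their three smallest indices. What remains of the integrand is

$$\sum_{|J|\in\{2,3\}}\Omega_J(\mathbf u)\prod_{j\in J}e_j(u_j).$$

Here, with $\omega_J=\prod_{r<\max J,\ r\notin J}a_r$,

$$\Omega_J=\prod_{r\notin J}a_r\quad\text{if }|J|=2,\qquad \Omega_J(\mathbf u)=\omega_J\prod_{r>\max J}f_r(u_r,Y_r)\quad\text{if }|J|=3.$$

In both cases $0\le\Omega_J\le\omega_J$. For $d=2,3$ we have

$$\sum_{|J|=d}\omega_J\prod_{j\in J}(1-a_j)\le1.\tag{1}$$

Indeed, in independent trials with success probabilities $a_1,\dots,a_m$, the summand is the probability that the first $d$ failures occur at $J$.

*Step 2: Decoupling.* Fix $J$, and assign disjoint blocks of $\lfloor(n-1)/3\rfloor$ rows to the indices $j\in J$. Generate each row in the block of $j$ by first tossing a coin. With probability $\varepsilon_s$, draw the row from $\lambda\otimes\nu_j$ and call its $j$-th entry *free*. Otherwise draw it from the normalized remainder of $C_s$.

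Let $N_j$ be the number of free entries in column $j$. These numbers are independent and binomial. Let $\mathcal G_J$ be generated by the coins and all entries that are not free. Given $\mathcal G_J$, the free entries are independent and uniform. Hence the columns in $J$ are conditionally independent, and the other columns are fixed.

Suppressing the dependence on $J$, put

$$h_j(u)=\mathbb E[e_j(u)\mid\mathcal G_J],\qquad q_j=\mathbb E[1-a_j\mid\mathcal G_J].$$

Condition the term of $J$ on $\mathcal G_J$. Since $\Omega_J$ does not depend on $\mathbf u$ when $|J|=2$, we obtain

$$|\Lambda'(s)|\le n\sum_{|J|\in\{2,3\}}\mathbb E[\omega_JZ_J],\tag{2}$$

where

$$Z_{jk}=\left|\int h_j(u_j)h_k(u_k)\,d(C-D)\right|,\qquad Z_{jkl}=\int|h_j(u_j)h_k(u_k)h_l(u_l)|\,d(C+D).$$

The same conditioning turns (1) into

$$\sum_{|J|=d}\mathbb E\Big[\omega_J\prod_{j\in J}q_j\Big]\le1,\qquad d=2,3.\tag{3}$$

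*Step 3: The influence of one observation.* Given $\mathcal G_J$, regard $\varphi=1-f_j(u,Y_j)$ as a function of $u$ and the free entries. It is a symmetric $[0,1]$-valued function of $N_j+1$ independent uniform variables. Its mean is $q_j$, and its conditional mean given any one argument $u$ is $q_j-h_j(u)$. The $N_j+1$ centered conditional means are orthogonal projections of $\varphi$ onto mutually orthogonal spaces. Therefore

$$|h_j|\le1,\qquad\|h_j\|_1\le2q_j,\qquad\|h_j\|_2^2\le\frac1{N_j+1}.\tag{4}$$

If $q_j>0$, then $\varphi/q_j$ is a probability density bounded by $1/q_j$, and each of its univariate margins equals $r_j=1-h_j/q_j$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus

$$\int r_j\log r_j\,d\lambda\le\frac{\log(1/q_j)}{N_j+1}.\tag{5}$$

*Step 4: Proof of a).* We may take $\varepsilon_s=s\varepsilon+(1-s)\eta\ge\max\{\eta,s\varepsilon\}$. We may also assume $\eta n\ge96L$, since otherwise the claim is trivial. Each block then has at least $n/4$ rows, and Chernoff's bound gives

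$$\mathbb P(N_j<\varepsilon_sn/8)\le e^{-\varepsilon_sn/32}\le(mn)^{-3}.$$

Let $E_J$ be the event that $N_j\ge\varepsilon_sn/8$ and $q_j\ge(mn)^{-3}$ for all $j\in J$. By (4), $Z_J\le\min\{2,4\min_{j\in J}q_j\}$. Hence $\mathbb E[Z_J\mathbb 1_{E_J^c}]\le10(mn)^{-3}$, and these terms contribute at most $10n^{-2}$ to (2).

On $E_J$, the left side of (5) is at most $\tau=24L/(\varepsilon_sn)$. Write $r_j-1=x_j+y_j$, where $x_j=(r_j-1)\mathbb 1\{r_j\le2\}$. The elementary inequality

$$r\log r-r+1\ge\tfrac13\min\{(r-1)^2,|r-1|\}$$

gives $\|x_j\|_2^2\le3\tau$ and $\|y_j\|_1\le3\tau$. Consequently,

$$\int w\,(|x_j|+|y_j|)\,d\lambda\le\|w\|_2\sqrt{3\tau}+3\|w\|_\infty\tau\lesssim W\sqrt\tau.\tag{6}$$

Recall that $h_j=-q_j(x_j+y_j)$. The trivariate density bound and (6) yield

$$Z_{jkl}\lesssim q_jq_kq_l\,W^3\tau^{3/2}.$$

For a pair, the integral of $x_j(u_j)x_k(u_k)$ against $C-D$ is at most $3\tau\Delta$ in absolute value. Each of the other products contains a factor $y$. We bound the bivariate densities by $w$ evaluated at the other coordinate, and use (6). This gives

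$$Z_{jk}\lesssim q_jq_k(\tau\Delta+W\tau^{3/2}).$$

Inserting both estimates in (2) and using (3),

$$|\Lambda'(s)|\lesssim\frac{L\Delta}{\varepsilon_s}+\frac{W^3L^{3/2}}{\varepsilon_s^{3/2}\sqrt n}+n^{-2}.$$

Part a) follows, because $\int_0^1\varepsilon_s^{-1}ds\lesssim\varepsilon^{-1}\log(e/\eta)$ and $\int_0^1\varepsilon_s^{-3/2}ds\lesssim\varepsilon^{-1}\eta^{-1/2}$.

*Step 5: Proof of b).* Let $C^\theta$ be the law obtained from $C$ by replacing each coordinate, independently with probability $\theta$, by a new uniform variable. It is $\theta$-noisy, and $d_n(C,C^\theta)\le m\theta/\gamma$ by Lemma 7.1. The same holds for $D$. This operation mixes every bivariate margin with $\lambda\otimes\lambda$ in a fixed proportion, so it increases neither $\Delta$ nor $M$. We may therefore assume that $C$ and $D$ are $\theta$-noisy and take $\varepsilon_s=\theta$.

Clearly $Z_{jk}\le\Delta\|h_j\|_2\|h_k\|_2$. For triples, use

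$$|xyz|\le\tfrac13\big(|xy|^{3/2}+|xz|^{3/2}+|yz|^{3/2}\big).$$

By (4), $|h_j|^{3/2}$ has $L^1$-norm at most $\|h_j\|_2^{3/2}$ and $L^2$-norm at most $\|h_j\|_2$. Writing $C+D=2D+(C-D)$, we get

$$\int|h_j(u_j)h_k(u_k)|^{3/2}d(C+D)\le2M(\|h_j\|_2\|h_k\|_2)^{3/2}+\Delta\|h_j\|_2\|h_k\|_2.$$

The $N_j$ are independent, with $\mathbb E(N_j+1)^{-1}\le3/(\theta n)$. By (4) and Jensen's inequality,

$$\mathbb EZ_J\lesssim\frac{\Delta}{\theta n}+\frac{M}{(\theta n)^{3/2}}.$$

Summing over at most $m^3$ sets in (2) proves b). □

*Remark.* Some non-degeneracy is needed. Let $U_1,U_2$ be independent and $U_3=U_1+U_2\bmod1$, so that $\Delta(C,\Pi)=0$. The functions $f_j=\{1+\cos(2\pi\sum_iu_i)\}/2$ give $\Lambda_C(\mathbf f)-\Lambda_\Pi(\mathbf f)=1/32$ for every $n$.

## 3 Resampling from empirical Bernstein copulae

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. with continuous marginal distribution functions $F_1,\dots,F_m$ and copula $C$, and put $U_{ij}=F_j(X_{ij})$.

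For a degree $K\le n$, let $n'=K\lfloor n/K\rfloor\ge n/2$. Let $R_{ij}$ be the rank of $X_{ij}$ among the first $n'$ entries of column $j$, and call $A_{ij}=\lceil KR_{ij}/n'\rceil$ its *label*. Let $b_a$ be the $\mathrm{Beta}(a,K+1-a)$ density. The empirical Bernstein copula $\hat B_{n,K}$ of the first $n'$ observations has density

$$\frac1{n'}\sum_{i=1}^{n'}\prod_{j=1}^mb_{A_{ij}}(u_j).$$

Each label occurs $n'/K$ times in each column. Thus $\hat B_{n,K}$ has exactly uniform margins (cf. [17]), as Step 1 above requires. Its bivariate densities are at most $K$.

The population version $B_K$ has density $\mathbb E\prod_jb_{\lceil KU_{1j}\rceil}(u_j)$, and its bivariate densities are also at most $K$. We further define the shrunken estimator

$$\tilde B_{n,K}=(1-K^{-1/2})\hat B_{n,K}+K^{-1/2}\,\Pi.$$

**Definition 3.1.** The class $\mathcal C_m(\varepsilon,M)$ consists of the $\varepsilon$-noisy copulae whose bivariate and trivariate margins have densities at most $M$, and whose bivariate densities are $M$-Lipschitz in each argument.

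For example, suppose the coordinates are independent given a latent factor, with $M_0$-Lipschitz conditional densities taking values in $[\varepsilon,M_0]$. Then $C\in\mathcal C_m(\varepsilon,M_0^3)$ in every dimension. Dependence need not be sparse or decaying. Nor does the class require an $m$-variate density.

**Theorem 3.2 (Uniform rate in high dimensions).** *Let $C\in\mathcal C_m(\varepsilon,M)$ with $\varepsilon>0$, and let $K=\lceil(n/L)^{2/3}\rceil$. There is a constant $\kappa=\kappa(\varepsilon,M)$ such that, with probability at least $1-1/n$,*

$$d_n(\tilde B_{n,K},C)\le\delta_{m,n}:=\kappa\,\frac{\log^{4/3}(mn)\,\log^2n}{n^{1/3}}.$$

*Proof.* Constants may depend on $\varepsilon$ and $M$. The claim is trivial if $n/L$ is bounded, so we may assume $K\ge3$ and $\eta:=K^{-1/2}\le\varepsilon$. Then $L/n\asymp K^{-3/2}$.

The copula $\tilde B_{n,K}$ is $\eta$-noisy, and $\Delta(\tilde B_{n,K},\hat B_{n,K})\le2\eta$. Let $\beta=\max_ab_a$. By Lemma 7.3, with probability at least $1-1/n$,

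$$\Delta(\tilde B_{n,K},C)\lesssim K^{-1/2}\log K,$$

and both copulae are $w$-dominated for a constant multiple $w$ of $1+\beta/\sqrt K$. By Lemma 7.2,

$$W\lesssim\sqrt{\log K}+\sqrt K\sqrt{L/(\eta n)}\lesssim\sqrt{\log K}.$$

Both terms in Theorem 2.2.a) are therefore $\lesssim LK^{-1/2}\log^2K$, which gives the claim. □

No method improves the exponent $1/3$, even if the margins are known.

**Theorem 3.3 (Minimax lower bound).** *Let $\varepsilon\le1/2$ and $M\ge2$. For any estimators $\hat\Lambda(\mathbf f)$, $\mathbf f\in\mathcal S_n^m$, based on the array $(U_{ij})$,*

$$\sup_{C\in\mathcal C_m(\varepsilon,M)}\mathbb E_C\sup_{\mathbf f}|\hat\Lambda(\mathbf f)-\Lambda_C(\mathbf f)|\gtrsim n^{-1/3}.$$

*This already holds with the inner supremum restricted to a suitable finite set.*

*Proof.* Let $N=\lceil n^{1/3}\rceil$. For $\sigma\in\{\pm1\}^N$, put $\xi_\sigma(v)=\sigma_{\lceil Nv\rceil}\sin(2\pi Nv)$, and let $C_\sigma$ have density

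$$1+\frac1{4N}\sin(2\pi u_1)\,\xi_\sigma(u_2).$$

This density lies in $[1/2,3/2]$ and is $(\pi/2)$-Lipschitz in each argument, so $C_\sigma\in\mathcal C_m(\varepsilon,M)$.

If two sign vectors differ in one place, the corresponding $\chi^2$-divergence is at most $1/(2N^3)$. By Pinsker's inequality, the laws of the samples have total variation distance at most $1/2$. Assouad's lemma [20, Theorem 2.12] then gives $\max_\sigma\mathbb E_\sigma\,\mathrm{Ham}(\hat\sigma,\sigma)\ge N/4$ for every estimator $\hat\sigma$, where Ham is the Hamming distance.

Let $\mathbf f^\sigma$ be the tests of Lemma 7.5 for the coordinates $1,2$, with $\phi(u)=\operatorname{sign}\sin(2\pi u)$ and $\psi=\operatorname{sign}\xi_\sigma$. That lemma gives

$$\Lambda_{C_\sigma}(\mathbf f^\sigma)-\Lambda_{C_{\sigma'}}(\mathbf f^\sigma)\ge\frac1{40}\cdot\frac1{4N}\Big(\frac2\pi\Big)^2\,\frac{2\,\mathrm{Ham}(\sigma,\sigma')}N.$$

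Choose $\hat\sigma$ so that $\Lambda_{C_{\hat\sigma}}$ is closest to $\hat\Lambda$ in the maximum norm over these $2^N$ test vectors. By the triangle inequality, the error of $\hat\Lambda$ under $C_\sigma$ is $\gtrsim\mathrm{Ham}(\hat\sigma,\sigma)/N^2$. Taking expectations proves the claim. □

In a fixed dimension, smoothness and bounded densities can be replaced by an exact condition.

**Theorem 3.4 (Compactness criterion).** *Fix $m$ and $C$.*

*a) Suppose that $\gamma(C)>0$ and that all $T^C_{jk}$ are compact. If $K\to\infty$ and $K=o(n^{1/5})$, then $d_n(\hat B_{n,K},C)\to0$ in probability.*

*b) Suppose that some $T^C_{jk}$ is not compact. Then there is a $\delta>0$ such that, for infinitely many $n$, $d_n(D,C)\ge\delta$ for every copula $D$ with bivariate densities at most $n$. This includes $\hat B_{n,K}$ and $\tilde B_{n,K}$ for all $K\le n$.*

*Proof.* a) Define the contraction $S$ of $L^2(\lambda)$ by $(S\phi)(u)=\langle\phi,b_{\lceil Ku\rceil}\rangle$. Then $T^{B_K}_{jk}=S^*T^C_{jk}S$. By Lemma 7.2.a),

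$$S^*\phi=\sum_ab_a\int_{(a-1)/K}^{a/K}\phi\,d\lambda$$

converges to $\phi$ for Lipschitz $\phi$, and hence for all $\phi\in L^2$. Strong convergence of contractions is uniform on compact sets. For compact $T$, it follows that

$$\|S^*TS-T\|\le\|(S^*-I)T\|+\|(S^*-I)T^*\|\to0.$$

Thus $\Delta(C,B_K)\to0$.

Since $B_K$ arises from $C$ by randomizing each coordinate independently, $\gamma(B_K)\ge\gamma(C)$. Theorem 2.2.b) with $M=K$ and fixed $\theta$ gives $\limsup d_n(C,B_K)\lesssim m^3\theta/\gamma(C)$. Hence $d_n(C,B_K)\to0$.

By Lemma 7.4, both $\hat B_{n,K}$ and $B_K$ have gap at least $1/(K+1)$, and $\mathbb E\Delta(\hat B_{n,K},B_K)\lesssim K^{3/2}/\sqrt n$. Theorem 2.2.b) with $\theta=t/K$, $t\in(0,1)$, yields

$$\mathbb E\,d_n(\hat B_{n,K},B_K)\lesssim m^3\big(t+t^{-3/2}K^{5/2}/\sqrt n\big).$$

Let $n\to\infty$ and then $t\to0$.

b) This is the contrapositive of Lemma 7.6. □

Part a) covers every non-singular Gaussian copula. Its bivariate densities are square integrable, and $1-\gamma(C)$ is its largest multiple correlation coefficient. Part b) covers every copula with a tail-dependent pair. Indeed, the unit vectors $\phi_p=p^{-1/2}\mathbb 1_{[1-p,1]}$ tend weakly to zero as $p\to0$, while $\langle\phi_p,T^C_{jk}\phi_p\rangle$ tends to the upper tail dependence coefficient. The lower tail is analogous.

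## 4 Calibration of multiple tests

We consider null hypotheses $H_1,\dots,H_m$ about the marginal distributions, with p-values $p_1,\dots,p_m$.

**Assumption 4.1.** For each $j$ there is a known $g_j\in\mathcal S_n$ such that $p_j\ge g_j(U_{\cdot j})$ almost surely whenever $H_j$ is true.

The functions $g_j$ may depend on $j$, $m$ and $n$ in any way.

**Example 4.2.**

(a) If $H_j$ specifies $F_j$, every p-value that is a symmetric function of column $j$ satisfies the assumption with equality. This includes tests based on extremes, spacings, scan statistics, higher criticism and mixture likelihood ratios.

(b) If $H_j$ specifies $F_j$ up to location and scale, the same holds for every invariant symmetric statistic. Examples are the Shapiro–Wilk and Grubbs statistics.

(c) For one-sided hypotheses in a stochastically ordered family and monotone symmetric statistics, $g_j$ is computed at the boundary parameter.

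For a copula $D$ and a non-empty $I\subseteq\{1,\dots,m\}$, define

$$G_{D,I}(t)=\mathbb P_D\Big(\min_{j\in I}g_j(U_{\cdot j})<t\Big),\qquad t_{D,I}(\alpha)=\max\{t\in[0,1]:G_{D,I}(t)\le\alpha\}.$$

The maximum exists by left continuity. Both quantities can be approximated by simulation from $D$, as in [13, Algorithm 4.1].

Given a copula estimator $\hat C$, the *single-step test* rejects $H_j$ if $p_j<\hat\alpha_{loc}:=t_{\hat C,\{1,\dots,m\}}(\alpha)$. The *step-down test* repeats this with $I$ equal to the set of hypotheses not yet rejected, until no further rejection occurs. The same data are used for estimation and testing.

**Theorem 4.3 (Error control, power and exhaustion).** *Let Assumption 4.1 hold, let $\alpha\in(0,1)$, and suppose that $\mathbb P(d_n(\hat C,C)>\delta)\le\delta'$. Then both tests have the following properties.*

*a) Strong control: for every configuration of true hypotheses, $\mathrm{FWER}\le\alpha+\delta+\delta'$.*

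*b) Power: if $\delta\le\alpha$, then with probability at least $1-\delta'$ the test rejects every hypothesis that the same procedure would reject at level $\alpha-\delta$ with $C$ known.*

*c) Exhaustion: if all hypotheses are true and each $p_j=g_j(U_{\cdot j})$ is uniform, then $|\mathrm{FWER}-\alpha|\le\delta+\delta'$. Moreover, the realized FWER $G_{C,\{1,\dots,m\}}(\hat\alpha_{loc})$ is within $\delta$ of $\alpha$ with probability at least $1-\delta'$.*

*For the estimator and under the conditions of Theorem 3.2, one may take $\delta=\delta_{m,n}$ and $\delta'=1/n$. For those of Theorem 3.4.a), one may take $\delta,\delta'\to0$. Neither choice depends on the test statistics.*

*Proof.* We have $1-G_{D,I}(t)=\Lambda_D(\mathbf f)$ with $f_j=\mathbb 1\{g_j\ge t\}$ for $j\in I$ and $f_j=1$ otherwise. On the event $E=\{d_n(\hat C,C)\le\delta\}$, therefore, $|G_{\hat C,I}-G_{C,I}|\le\delta$ for all $I$. Hence, on $E$,

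$$t_{C,I}(\alpha-\delta)\le t_{\hat C,I}(\alpha)\le t_{C,I}(\alpha+\delta),\tag{7}$$

where the left inequality applies if $\delta\le\alpha$. All thresholds decrease as $I$ grows.

a) We argue as in [15]. Let $I_0$ index the true hypotheses. The first false rejection occurs at a stage with $I\supseteq I_0$. On $E$, it implies $\min_{j\in I_0}g_j(U_{\cdot j})<t_{C,I_0}(\alpha+\delta)$. This threshold is deterministic, and the event has probability at most $\alpha+\delta$.

b) This follows from the left inequality in (7), by induction over the stages.

c) The functions $G_{D,I}$ are now continuous, so $G_{D,I}(t_{D,I}(\alpha))=\alpha$. This gives the statement on the realized FWER. The bound $\mathrm{FWER}\ge\alpha-\delta-\delta'$ follows from (7), and is trivial if $\delta>\alpha$. □

## 5 Application

In the stress-testing problem of [13, Example 3.3.(b)], $X_j$ is distributed as $\vartheta_jZ_j$, and $H_j:\vartheta_j\le\vartheta_j^*$ is tested with the sample maximum. If $Z_j$ has a known continuous law, Assumption 4.1 holds with $g_j=1-(\max_iu_i)^n$. Theorem 4.3 then applies under the conditions of Theorem 3.2 or Theorem 3.4.a), without the max-stability assumed in [13].

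The effect of tail dependence can be computed in this example. Let $m$ be fixed and $K=o(n)$, and omit the index $I=\{1,\dots,m\}$. With $p=1-(1-t)^{1/n}$,

$$1-G_D(t)=D(1-p,\dots,1-p)^n.$$

The bivariate densities of $\hat B_{n,K}$ are at most $K$, so the Bonferroni inequalities give

$$mp-m^2Kp^2\le1-\hat B_{n,K}(1-p,\dots,1-p)\le mp.$$

Hence $G_{\hat B_{n,K}}(t)\to1-(1-t)^m$, and $\hat\alpha_{loc}$ tends to the Šidák level whatever the data are.

If $\{1-C(1-p,\dots,1-p)\}/p\to\zeta$ as $p\to0$, then $G_C(t)\to1-(1-t)^\zeta$. The realized FWER therefore tends to $1-(1-\alpha)^{\zeta/m}$. For a $t$-copula, $\zeta<m$, and the level is not exhausted. The simulation in [13] uses a $t$-copula with $K=n$. That degree is outside this computation, but Theorem 3.4.b) excludes uniform consistency for it as well.

## 6 Discussion

Under the stated conditions on the copula, Bernstein calibration needs no separate justification for each test statistic. Exact uniform margins remove the first-order terms in Step 1. Symmetry limits the influence of each observation, so the remaining error is governed by pairs of coordinates. This is why the exponent of $n$ does not depend on $m$, and why no Gaussian approximation or anti-concentration bound is needed.

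The results have limits. The statistics must be symmetric and satisfy Assumption 4.1. For sample means, [4] gives faster rates without known null distributions. Gaussian copulae with non-zero correlations have unbounded densities, so they are covered by Theorem 3.4 but not by Theorem 3.2. We have not determined the optimal power of $\log m$, nor whether Theorem 3.4.a) extends to all degrees $K\to\infty$ with $K\le n$.

## 7 Appendix

The first lemma is the smoothing argument of Mossel [12], in the form needed here.

**Lemma 7.1.** *If $\gamma(C)\ge\gamma>0$, then $d_n(C,C^\theta)\le m\theta/\gamma$.*

*Proof.* We have $\Lambda_{C^\theta}(\mathbf f)=\Lambda_C(Qf_1,\dots,Qf_m)$, where $Q$ averages over the replacement of arguments. It multiplies Hoeffding components of degree $d$ by $(1-\theta)^d$.

Replace $f_j$ by $Qf_j$ one index at a time. The other factors lie in $[0,1]$, so each change is at most the $L^2$-norm of the conditional expectation of $(f_j-Qf_j)(U_{\cdot j})$ given the other columns. This conditional expectation is the $n$-th tensor power of the operator in Definition 2.1.(b). It maps distinct Hoeffding components to orthogonal functions, and has norm at most $(1-\gamma)^d$ in degree $d$. Each change is thus at most $\sup_d d\,\theta(1-\gamma)^d\le\theta/\gamma$. □

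**Lemma 7.2.** *Let $K\ge3$ and $\beta=\max_ab_a$.*

*a) $K^{-1}\sum_ab_a(u)=1$ and $K^{-1}\sum_ab_a(u)\,|a/K-u|\le2K^{-1/2}$.*

*b) $\beta\le K$, $\|\beta\|_1\lesssim\sqrt K$ and $\|\beta\|_2^2\lesssim K\log K$.*

*c) The sequence $a\mapsto b_a(u)$ is unimodal, and $\sum_{a<K}|b_{a+1}-b_a|\le2\beta$.*

*d) $\|b_a\|_2^2\le K$, $K^{-1}\sum_a\|b_a\|_2^2\lesssim\sqrt K$ and $K^{-1}\sum_a\langle\phi,b_a\rangle^2\le\|\phi\|_2^2$.*

*Proof.* The numbers $b_a(u)/K$ are the probabilities of $1+\mathrm{Bin}(K-1,u)$. This gives a) and c). The standard bound for the largest binomial probability gives $\beta(u)\lesssim\min\{K,\sqrt{K/(u(1-u))}\}$, and integration yields b). The three claims in d) follow, respectively, from $b_a\le K$, from $K^{-1}\sum_ab_a^2\le\beta$, and from Jensen's inequality. □

**Lemma 7.3.** *Let $C\in\mathcal C_m(\varepsilon,M)$ and $K=\lceil(n/L)^{2/3}\rceil\ge3$. With probability at least $1-1/n$, and with constants depending only on $M$:*

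*a) $\hat B_{n,K}$ is $w$-dominated for a constant multiple $w$ of $1+\beta/\sqrt K$;*

*b) $\Delta(\hat B_{n,K},C)\lesssim K^{-1/2}\log K$.*

*Proof.* We write $n$ for $n'$, keeping $L$ unchanged; this affects only constants. Recall that $L/n\asymp K^{-3/2}$. Let $\mathbb P_n$ be the empirical measure of the rows. Each estimate below fails with probability at most $e^{-cL}$, where $c$ can be made arbitrarily large by increasing the constants. We may therefore use polynomially many (in $mn$) of them simultaneously.

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality,

$$\max_{i,j}|U_{ij}-R_{ij}/n|\le\rho\tag{8}$$

for a deterministic $\rho\asymp\sqrt{L/n}$. Moreover, for all intervals $I$, all $j$, all $|J|\le3$ and all boxes $Q$,

$$\lambda(I)\lesssim\mathbb P_n(U_j\in I)+L/n,\qquad\mathbb P_n(\mathbf U_J\in Q)\lesssim\mathrm{vol}(Q)+L/n.\tag{9}$$

For endpoints in $n^{-1}\mathbb Z$, this is Bernstein's inequality for binomial variables. Rounding the endpoints changes volumes by at most $6/n$, which gives the general case.

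a) In any column, $t\ge1$ consecutive labels correspond to $tn/K$ consecutive order statistics. By (9), these span an interval of length $\lesssim t/K$. Applying (9) again, for non-empty intervals of labels $I_j$,

$$\mathbb P_n(A_j\in I_j,\ j\in J)\lesssim\prod_{j\in J}\frac{|I_j|}K+\frac Ln.\tag{10}$$

The sets $I(u,t)=\{a:b_a(u)>t\}$ are intervals by Lemma 7.2.c). They satisfy

$$b_a(u)=\int_0^{\beta(u)}\mathbb 1\{a\in I(u,t)\}\,dt,\qquad\int_0^{\beta(u)}\frac{|I(u,t)|}K\,dt=1.$$

Integrating (10) shows that the density of the $J$-margin of $\hat B_{n,K}$ is

$$\lesssim1+K^{-3/2}\prod_{j\in J}\beta(u_j).$$

For $|J|=3$ this is the required bound. For $|J|=2$, bound the larger of the two factors by $K$.

b) Fix $j\ne k$, and let $c_{jk}$ be the density of this margin of $C$. We identify kernels with their integral operators. Put

$$\hat x_i=b_{A_{ij}},\qquad x_i=b_{\lceil KU_{ij}\rceil},\qquad\hat y_i=b_{A_{ik}},\qquad y_i=b_{\lceil KU_{ik}\rceil}.$$

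The estimated kernel is the average over $i$ of

$$\hat x_i\otimes\hat y_i=\hat x_i\otimes y_i+x_i\otimes\hat y_i-x_i\otimes y_i+(\hat x_i-x_i)\otimes(\hat y_i-y_i).\tag{11}$$

We show that each of the first three products has average $c_{jk}+O(K^{-1/2})$ in operator norm, and that the last has a small average.

We use the matrix Bernstein inequality [19, Theorem 1.6]. It states that independent centered $K\times K$ matrices with $\|Z_i\|\le R$, $\|\sum_i\mathbb EZ_iZ_i^*\|\le v$ and $\|\sum_i\mathbb EZ_i^*Z_i\|\le v$ satisfy

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2K\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

It applies here because all $b_a$ lie in a space of dimension $K$.

*The first two products.* Condition on column $j$. The $\hat x_i$ are then fixed, and the $y_i$ are independent and take each value with probability at most $M/K$. By the Lipschitz condition, Lemma 7.2.a) and (8), uniformly in $z$,

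$$\mathbb E[y_i(z)\mid U_{ij}]=c_{jk}(U_{ij},z)+O(K^{-1/2})=c_{jk}(A_{ij}/K,z)+O(K^{-1/2}).$$

Each label occurs $n/K$ times. Hence the conditional mean of $n^{-1}\sum_i\hat x_i(u)y_i(z)$ is

$$\frac1K\sum_ab_a(u)\,c_{jk}(a/K,z)+O(K^{-1/2})=c_{jk}(u,z)+O(K^{-1/2}),$$

uniformly in $u$ and $z$. By Lemma 7.2.d), the centered summands have norm at most $2K$. By the same lemma, the conditional second moments

$$\sum_i\big(\mathbb E\|y_i\|_2^2\big)\,\hat x_i\otimes\hat x_i\qquad\text{and}\qquad\sum_i\|\hat x_i\|_2^2\,\mathbb E[y_i\otimes y_i]$$

have norm $\lesssim n\sqrt K$. Centering only decreases them. The average therefore deviates from its conditional mean by

$$\lesssim\sqrt{\sqrt K\,L/n}+KL/n\lesssim K^{-1/2}.$$

The second product is treated in the same way, conditioning on column $k$.

*The third product.* The summands are i.i.d. Their mean is $c_{jk}+O(K^{-1/2})$ by Lemma 7.2.a). Each pair of values has probability at most $M/K^2$, so the same bounds on $R$ and $v$ apply.

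*The last product.* For $x\in(0,1]$,

$$b_{\lceil Kx\rceil}=b_1+\sum_{a<K}(b_{a+1}-b_a)\mathbb 1\{x>a/K\}.$$

Thus (8) gives, for $\|\phi\|_2\le1$,

$$|\langle\phi,\hat x_i-x_i\rangle|\le\sum_{a<K}|\langle\phi,b_{a+1}-b_a\rangle|\;\mathbb 1\{|U_{ij}-a/K|\le\rho\}.$$

The coefficients sum to at most $2\|\beta\|_2$ by Lemma 7.2.c). The analogous bound holds for $\hat y_i-y_i$. By (9), every square of side $2\rho$ has empirical mass $\lesssim L/n$. The average of the last product in (11) therefore has norm

$$\lesssim\|\beta\|_2^2\,L/n\lesssim K^{-1/2}\log K.\qquad\square$$

**Lemma 7.4.** *For every $C$ and $K\le n$, both $\hat B_{n,K}$ and $B_K$ have gap at least $1/(K+1)$, and $\mathbb E\Delta(\hat B_{n,K},B_K)\lesssim K^{3/2}/\sqrt n$.*

*Proof.* Under either copula, a coordinate $V$ is generated from a uniformly distributed label $A$, and is independent of the other coordinates given $A$. It thus suffices to bound the maximal correlation of $V$ and $A$. This is a classical beta-binomial computation; cf. [5].

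The self-adjoint operator $\phi\mapsto\mathbb E[\mathbb E[\phi(V)\mid A]\mid V]$ has its range in the polynomials of degree less than $K$. For $d<K$, it maps $v^d$ to a polynomial of degree $d$ with leading coefficient $\prod_{i=1}^d(K-i)/(K+i)$. These coefficients are its non-zero eigenvalues. The squared maximal correlation is therefore $(K-1)/(K+1)$, which gives the first claim.

For the second claim, write $n$ for $n'$ and fix $j\ne k$. Let $\hat\pi$ and $\pi^0$ be the tables of relative frequencies of $(A_{ij},A_{ik})$ and $(\lceil KU_{ij}\rceil,\lceil KU_{ik}\rceil)$, and let $\pi=\mathbb E\pi^0$. By the last inequality in Lemma 7.2.d), which holds for every $K$, the operator distance is at most $K\|\hat\pi-\pi\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Clearly $\mathbb E\|\pi^0-\pi\|_F^2\le1/n$.

Let $\rho$ be the larger of the Kolmogorov distances of the two columns from the uniform law. By the DKW inequality, $\mathbb E\rho\lesssim n^{-1/2}$. The sets $\{i:R_{ij}\le an/K\}$ and $\{i:U_{ij}\le a/K\}$ are nested and differ by at most $n\rho$ elements, and likewise for column $k$. Hence each entry of $\hat\pi-\pi^0$ is at most $4\rho$ in absolute value, and the absolute values sum to at most $4K\rho$. So $\|\hat\pi-\pi^0\|_F\le4\sqrt K\rho$.

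This proves the bound for one pair. Summing over pairs gives the claim, with a constant depending on $m$, which is fixed in Theorem 3.4. □

**Lemma 7.5.** *Let $j\ne k$, and let $\phi,\psi:[0,1]\to\{\pm1\}$ have mean zero. Put*

$$f_j=\tfrac12\Big\{1+\sin\Big(n^{-1/2}\sum_i\phi(u_i)\Big)\Big\},\qquad f_k=\tfrac12\Big\{1+\sin\Big(n^{-1/2}\sum_i\psi(u_i)\Big)\Big\},$$

*and $f_r=1$ otherwise. Then $\Lambda_C(\mathbf f)=\Psi_n(\langle\phi,T^C_{jk}\psi\rangle)$ for every $C$, where $\Psi_n$ depends only on $n$ and $\Psi_n'\ge1/40$ on $[-1,1]$.*

*Proof.* Let $x=\langle\phi,T^C_{jk}\psi\rangle$ and $z=\sin^2(n^{-1/2})$. The characteristic function of $\phi(U_j)\mp\psi(U_k)$ at $n^{-1/2}$ equals $1-(1\mp x)z$. Each of the two sines has mean zero, so

$$\Psi_n(x)=\tfrac14+\tfrac18\big[\{1-(1-x)z\}^n-\{1-(1+x)z\}^n\big].$$

Both expressions in braces are non-negative, and one is at least $1-1/n$. Since $nz\ge\sin^21$, we get $\Psi_n'\ge(\sin^21)/(8e)>1/40$. □

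**Lemma 7.6.** *Let $D_n$ be copulae with bivariate densities at most $n$. If $d_n(D_n,C)\to0$, then every $T^C_{jk}$ is compact.*

*Proof.* Fix $j\ne k$. Let $\mu$ and $\mu_n$ be the corresponding margins of $C$ and $D_n$, with operators $T$ and $T_n$. Put $e_n=d_n(D_n,C)$.

*Bounded functions.* The set $\{\phi:|\phi|\le1,\int\phi\,d\lambda=0\}$ is convex and weakly compact, and its extreme points take only the values $\pm1$. By Lemma 7.5, $|\langle\phi,(T-T_n)\psi\rangle|\le40e_n$ at pairs of extreme points, and hence for all $\phi,\psi$ in the set. This form vanishes if either argument is constant, so the bound $160e_n$ holds for all $|\phi|,|\psi|\le1$.

For $|\psi|\le1$, the function $(T-T_n)\psi$ is bounded by $2$ and has $L^1$-norm at most $160e_n$. Its squared $L^2$-norm is thus at most $320e_n$. Each $T_n$ has a bounded kernel and is compact. Therefore $T\{\psi:|\psi|\le1\}$ is totally bounded in $L^2$.

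*Small sets.* Let $\chi(p)$ be the smallest number such that

$$\mu(A\times A')\le\chi(p)\max\{\lambda(A),\lambda(A')\}\quad\text{whenever }\lambda(A),\lambda(A')\le p.$$

We claim that $\chi(p)\to0$ as $p\to0$. By enlarging the smaller set, it suffices to consider $\lambda(A)=\lambda(A')=p\to0$.

Fix $t\in(0,1/4)$ and let $n=\lfloor t/p\rfloor$. Let $f_j$ and $f_k$ indicate that no observation falls in $A$ and $A'$, respectively. By the mean value theorem and $(1-2p)^{n-1}\ge1/2$,

$$e_n\ge\big|\{1-2p+\mu(A\times A')\}^n-\{1-2p+\mu_n(A\times A')\}^n\big|\ge\frac n2\,|(\mu-\mu_n)(A\times A')|.$$

Since $\mu_n(A\times A')\le np^2\le tp$, we obtain $\mu(A\times A')/p\le t+2e_n/(np)$. The right side tends to $t$, which is arbitrary. This proves the claim.

*Large values.* Let $\|\phi\|_2,\|\psi\|_2\le1$. Put $A_0=\{|\phi|\le1\}$ and $A_r=\{2^{r-1}<|\phi|\le2^r\}$ for $r\ge1$, and define $A'_s$ from $\psi$ in the same way. The numbers $x_r=4^r\lambda(A_r)$ and $y_s=4^s\lambda(A'_s)$ each sum to at most $5$. For integers $h>g\ge1$,

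$$|\langle\phi,T(\psi\mathbb 1\{|\psi|>2^h\})\rangle|\le\sum_{r\ge0,\ s>h}2^{r+s}\mu(A_r\times A'_s).$$

Each summand is at most $\min\{2^{s-r}x_r,2^{r-s}y_s\}$. Hence the terms with $|r-s|>g$ sum to at most $10\cdot2^{-g}$. In every other term both sets have measure at most $4^{g-h}$, so the term is at most $2^g\chi(4^{g-h})(x_r+y_s)$. Therefore

$$\|T(\psi\mathbb 1\{|\psi|>2^h\})\|_2\le10\cdot2^{-g}+10(2g+1)2^g\chi(4^{g-h}).$$

The right side becomes arbitrarily small if we choose first $g$ and then $h$ large. The image of the unit ball under $T$ is thus arbitrarily close to the totally bounded sets $T\{\psi:|\psi|\le2^h\}$. Hence $T$ is compact. □

## References

[1] Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Relat. Fields*, 131:528–552.

[2] Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Stat.*, 9:1196–1217.

[3] Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Stat.*, 41:2786–2819.

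[4] Chernozhukov, V., Chetverikov, D., and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.*, 33:2374–2425.

[5] Diaconis, P., Khare, K., and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Stat. Sci.*, 23:151–178.

[6] Dickhaus, T. and Gierl, J. (2013). Simultaneous test procedures in terms of p-value copulae. *Proceedings of CMCGS 2013*, pages 75–80.

[7] Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.*, 31:1660–1686.

[8] Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: Inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

[9] Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28:173–176. (The source of the entropy argument behind (5).)

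[10] Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

[11] Kiriliouk, A., Segers, J., and Tsukahara, H. (2019). Resampling procedures with empirical beta copulas. arXiv:1905.12466.

[12] Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 19:1713–1756.

[13] Neumann, A., Bodnar, T., Pfeifer, D., and Dickhaus, T. (2016). Statistical properties of Bernstein copulae with applications in multiple testing. Research Report 2016:13, Mathematical Statistics, Stockholm University.

[14] Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Stat.*, 22:2031–2050.

[15] Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *J. Am. Stat. Assoc.*, 100:94–108.

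[16] Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory*, 20:535–562.

[17] Segers, J., Sibuya, M., and Tsukahara, H. (2017). The empirical beta copula. *J. Multivariate Anal.*, 155:35–51.

[18] Stange, J., Bodnar, T., and Dickhaus, T. (2015). Uncertainty quantification for the family-wise error rate in multivariate copula models. *AStA Adv. Stat. Anal.*, 99:281–310.

[19] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434.

[20] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[21] Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing.* Wiley, New York.
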